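# Asymptotic Normality and Covariance of Generalized Gaussian MAP Denoisers in Locally Affine Regions of 2-D Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—We find the limiting distribution of the maximum *a posteriori* (MAP) denoiser for two-dimensional images with white Gaussian noise and a four-neighbor generalized Gaussian prior of any exponent $1<p<2$. The noise level is fixed and the regularization parameter $\alpha$ tends to infinity. The true image is bounded, and on a window somewhat wider than the resolution length it is constant or a ramp of suitably small slope. At the center of the window, the estimator agrees in mean square with a linear filter of the data, to leading order. Its marginals are therefore asymptotically Gaussian. Its covariance has the classical form, with the Hessian of the prior replaced by that of a renormalized potential determined by a Monge–Ampère equation. In flat regions the variance is asymptotic to an identified constant times $\alpha^{-1/(p-1)}(\log\alpha)^{(2-p)/(2p-2)}$. The result extends to constant images observed through an invertible periodic blur. Pixels near edges are not covered.**

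***Index Terms*—Bayesian methods, covariance prediction, homogenization, image restoration.**

## I. Introduction

Edge-preserving MAP estimators are nonlinear, and their noise properties are usually found by simulation. Fessler, Erdoğan, and Wu [1] derived their exact joint density. For a two-pixel image with the generalized Gaussian prior of [2], they observed that the marginals are nearly Gaussian although the joint density is far from it. They asked whether the covariance can be approximated by extending the linearization method of [3], and suggested that the marginal means and variances might have simple approximations. This paper answers these questions for that prior, for large two-dimensional images under strong regularization and away from edges.

The method of [3] uses the curvature of the potential at the noiseless reconstruction. For this prior, that curvature is infinite in flat regions. Later work gives practical approximations for nonquadratic or locally quadratic penalties [4], [5], but to our knowledge no limit theorem. For related models with uniformly convex potentials, [6] determines the order of magnitude of the variance. The linearization theory in [7] requires uniform convexity and a finite range of dependence. Here neither is available, because the noise in neighboring-pixel differences accumulates over every length scale below the resolution length.

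The closest result is that of Armegioiu *et al.* [8]. They found the leading term of the *energy* of the isotropic $p$-Poisson equation with two-dimensional white noise, in terms of a parabolic Monge–Ampère flow. The same flow appears below, with nonradial initial data. However, a pixel value is governed by scales that carry only a fraction of order $1/\log\alpha$ of the energy, so the leading term does not determine its law. Our main contribution is an approximate solution whose duality gap is smaller than that fraction. This identifies the estimator itself, without any upper or lower bound on the curvature of the potential.

We borrow several ideas. Controlling the gap between dual cell problems by their failure to be additive comes from [9], and doing so through averaged gradients and fluxes comes from [10]. Iterated quadratic approximation follows [11], [12], and the passage to the limiting flow follows [13].

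## II. Problem

Let $\Omega\subset\mathbb Z^2$ be a finite set of pixels. We observe

$$Y=\tilde x+\sigma Z \tag{1}$$

on $\Omega$, where $\tilde x$ is the true image and $Z_i$, $i\in\mathbb Z^2$, are independent standard normal variables. The MAP estimator is

$$\hat X=\arg\min_x\ \frac12\sum_i(Y_i-x_i)^2+\frac{\alpha}{p}\sum_{i\sim j}|x_i-x_j|^p, \tag{2}$$

where the second sum is over unordered horizontal and vertical neighbors. As in [1], we condition on $\tilde x$. We fix $\sigma>0$ and $p\in(1,2)$, put $q=p/(p-1)>2$, and let $\alpha\to\infty$.

Cut each unit square into two triangles along its antidiagonal, and interpolate images linearly on each triangle. A *field* is an $\mathbb R^2$-valued function that is constant on triangles, such as the gradient $\nabla u$ of an image. Define $\nabla^*$ by $\sum_i(\nabla^*F)_iv_i=\int F\cdot\nabla v$ for finitely supported $v$. For functions on $\mathbb R^2$, $\partial$ and $\partial^2$ denote the gradient and Hessian, and a star denotes the convex conjugate.

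Away from the image boundary, the penalty in (2) is $\alpha\int V(\nabla x)$, where

$$V(P)=\frac{|P_1|^p+|P_2|^p}{p},\qquad V^*(J)=\frac{|J_1|^q+|J_2|^q}{q}.$$

The *duality gap* $D(P,J)\triangleq V(P)+V^*(J)-P\cdot J$ is nonnegative and vanishes when $J=\partial V(P)$. It satisfies

$$(P-P')\cdot(J-J')=D(P,J')+D(P',J)-D(P,J)-D(P',J'), \tag{3}$$

$$|J|^q\le C\,(D(P,J)+|P|^p),\qquad |P|^p\le C\,(D(P,J)+|J|^q). \tag{4}$$

The natural scales of the problem are

$$n\triangleq\frac{\log\alpha}{8\pi(p-1)},\quad \varepsilon\triangleq n^{-1/2},\quad h\triangleq\Big(\frac{\sigma\sqrt n}{\alpha}\Big)^{q-1},\quad L^2\triangleq\alpha^{q-1}(\sigma^2n)^{1-q/2}. \tag{5}$$

Here $h$ is the scale of differences between neighboring estimates, and $L$ is the resolution length. Note that $h\varepsilon L^2=\sigma$ and $L=e^{4\pi n}(\sigma^2n)^{(2-q)/4}$. At interior pixels, $u=\hat X/h$ satisfies

$$L^{-2}(u-\tilde x/h)+\nabla^*\partial V(\nabla u)=\varepsilon Z. \tag{6}$$

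For a symmetric positive definite $2\times2$ matrix $A$, define the linear filter

$$G_A\triangleq(I+L^2\nabla^*A\nabla)^{-1}$$

on $\mathbb Z^2$. It is the MAP denoiser for a Gaussian prior. The frequency response of $\nabla^*A\nabla$ is $\bar d^{\,T}Ad$ with $d=(e^{\mathrm i\omega_1}-1,e^{\mathrm i\omega_2}-1)^T$. This is comparable to $|\omega|^2$ on $[-\pi,\pi]^2$ and equals $\omega^TA\omega+O(|\omega|^4)$.

## III. Solution

The main result is the linear representation (9) below.

### A. The Basic Idea

Add the noise to (6) one octave of frequencies at a time, starting with the highest. There are of order $n$ octaves, and each perturbs the local slope by an amount of order $\varepsilon$. The coarser scales therefore see a gradually smoothed version of $V$. At the scale $L$ this effective potential should be smooth, and the last few octaves, which determine the pixel values, should see only its Hessian.

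The difficulty is that convergence of the effective potential says nothing about its shape on a window of width $\varepsilon$. We show that if it is within $\eta$ of a quadratic on a window of width $r$, then further octaves reduce the duality gap to a small fraction of $\eta$. This gives a better quadratic on a smaller window. Iteration brings the gap below $\varepsilon^2$.

### B. The Renormalized Potential

*Theorem 1:* There is a unique smooth function $\Phi$ on $\mathbb R^2$ with positive definite Hessian such that

$$2\sqrt{\det\partial^2\Phi(J)}=q\Phi(J)-J\cdot\partial\Phi(J),\qquad \lim_{|J|\to\infty}\frac{\Phi(J)}{V^*(J)}=1. \tag{7}$$

Define the renormalized potential $W\triangleq\Phi^*$ and put $A(S)\triangleq\partial^2W(S)$. Then $A(0)=I/c_p$, where $c_p\triangleq q\Phi(0)/2$ satisfies

$$(E|Z_0|^p)^{1-q}\le c_p\le E|Z_0|^q. \tag{8}$$

The proof is in Appendix B. Radial counterparts of (7) and (8) appear in [8].

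### C. General Case

Fix $S\in\mathbb R^2$ and put $M\triangleq\lceil n^3L\rceil$. We make the following assumptions about a pixel $i$.

- A1) The window $\{j:|j-i|_\infty\le 2M\}$ lies in $\Omega$.
- A2) On that window, $\tilde x_j=\tilde x_i+hS\cdot(j-i)$.
- A3) $|\tilde x_j|\le\alpha$ for all $j\in\Omega$.

Flat regions correspond to $S=0$. Outside the window, the image may have arbitrary edges.

*Theorem 2:* There are matrices $A_\alpha\to A(S)$ and a constant $C$, determined by $p,\sigma,S$, such that under A1)–A3), for all large $\alpha$,

$$\boxed{\,E\big|\hat X_i-\tilde x_i-\sigma(G_{A_\alpha}Z)_i\big|^2\le C\,n^{-1/24}\,\frac{\sigma^2}{L^2}.\,} \tag{9}$$

The variance of $\sigma(G_{A_\alpha}Z)_i$ is of order $\sigma^2/L^2$, so the relative error tends to zero. The proof rests on the following lemma, proven in Appendix C.

*Lemma 1:* For large $\alpha$ there are matrices $A_\alpha\to A(S)$, random images $e,e'$, and a random field $\bar J$ with the following properties. With $g\triangleq\varepsilon L^2G_{A_\alpha}Z$ and $\bar u_j\triangleq S\cdot j+g_j+e_j$,

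$$L^{-2}(g+e)+\nabla^*\bar J=\varepsilon Z+L^{-2}e'. \tag{10}$$

The joint law of $(\nabla\bar u,\bar J,e,e')$ is periodic, with period at most $L$ in each coordinate. If $\bar E$ denotes expectation averaged over a period, then

$$\bar E\,D(\nabla\bar u,\bar J)\le Cn^{-25/24},\quad \bar E\big[|\nabla\bar u|^p+|\bar J|^q\big]\le C,\quad \bar E\big[e^2+e'^2\big]\le L^2n^{-2}. \tag{11}$$

*Proof of Theorem 2:* Take $i=0$ and subtract the constant $\tilde x_0$, so that $|\tilde x|\le2\alpha$. Since the derivative of $|t|^p$ is increasing, (6) obeys a comparison principle: ordered data and ordered boundary values give ordered solutions.

First consider the box $\Lambda=\{|j|_\infty\le M\}$. Let $u$ solve (6) in its interior, with $\tilde x_j=hS\cdot j$ and boundary values $S\cdot j+5\alpha/h$. By comparison,

$$|u_j-S\cdot j|\le5\alpha/h+\varepsilon L^2\max_\Lambda|Z|,$$

so each moment of $u_j$ is $e^{O(n)}$. Put $z=u-\bar u$ and $J=\partial V(\nabla u)$. By (10),

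$$L^{-2}z+\nabla^*(J-\bar J)=-L^{-2}e'. \tag{12}$$

Multiply by $\chi z$ and sum, where $\chi_j=e^{-|j|/(nL)}$ in the interior of $\Lambda$ and $\chi_j=0$ elsewhere. Triangles touching the boundary contribute at most $e^{-n^2+O(n)}$ in expectation. On any other triangle,

$$\nabla(\chi z)=\chi\nabla z+O\big(\chi\max|z|/(nL)\big),$$

with $\chi$ evaluated at one vertex and the maximum taken over the vertices. Apart from the boundary terms, (3) and Young's inequality give

$$\frac{\sum\chi z^2}{2L^2}+\int\chi D(\nabla\bar u,J)\le\int\chi D(\nabla\bar u,\bar J)+\frac{C\sum\chi e'^2}{L^2}+\frac{C}{n^2}\int\chi\,(|J|^2+|\bar J|^2).$$

Since $q>2$, (4) gives $|J|^2\le C(1+|\nabla\bar u|^p+D(\nabla\bar u,J))$. The last of these terms can be absorbed on the left. The exponential weight varies by a bounded factor over a period, so (11) yields

$$E\sum_j\chi_j(u_j-S\cdot j-g_j)^2\le CL^2n^{-25/24}\sum_j\chi_j.$$

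Hence some deterministic interior pixel $y$ satisfies

$$E(u_y-S\cdot y-g_y)^2\le CL^2n^{-25/24}. \tag{13}$$

Now return to $\hat X$. By comparison, $|\hat X_j(Y)-\hat X_j(\sigma Z)|\le2\alpha$. Also $\hat X_j(\sigma Z)$ is an odd, $\sigma$-Lipschitz function of $Z$, because proximal maps are nonexpansive. By Gaussian concentration, $|\hat X_j-hS\cdot j|\le5\alpha$ throughout the window, except on an event of probability at most $CM^2e^{-\alpha^2/(2\sigma^2)}$. By the Cauchy–Schwarz inequality, that event contributes less than any power of $1/\alpha$ to (9).

Off that event, $\hat X/h$ lies below the solution $u'$ of (6) on $\Lambda-y$ with boundary values $S\cdot j+5\alpha/h$. By stationarity of $Z$, the variable $u'_0-g_0$ has the same law as $u_y-S\cdot y-g_y$. Thus (13) bounds the positive part of $\hat X_0/h-g_0$. The boundary values $S\cdot j-5\alpha/h$ bound the negative part in the same way. Finally, $hg=\sigma G_{A_\alpha}Z$ and $h^2L^2=n\sigma^2/L^2$. □

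As a check, set $p=2$ formally. Then $\Phi(J)=|J|^2/2+1$, $A(S)=I$, and $L^2=\alpha$, so $G_{A(S)}$ is the usual quadratically penalized denoiser.

### D. Practical Special Cases

Write $A=A(S)$. After the substitution $\omega\mapsto\omega/L$, dominated convergence shows that the kernels of $G_{A_\alpha}$ and $G_A$ differ by $o(1/L)$ in $\ell^2$. So (9) also holds for $G_A$, with right side $o(L^{-2})$.

*Corollary 1:* Suppose that a fixed number of pixels satisfy A1)–A3) with the same $S$, and that their separations divided by $L$ converge. Then the variables $L(\hat X_i-\tilde x_i)$ converge jointly to a centered Gaussian vector, with convergence of first and second moments, and

$$\operatorname{Cov}(\hat X_i,\hat X_j)=\frac{\sigma^2\,[\varrho K_1(\varrho)+o(1)]}{4\pi L^2\sqrt{\det A}},\qquad \varrho^2=\frac{(i-j)^TA^{-1}(i-j)}{L^2}. \tag{14}$$

Here $K_1$ is the modified Bessel function, and $\varrho K_1(\varrho)=1$ at $\varrho=0$. In a flat region,

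$$\operatorname{Var}\hat X_i\sim\frac{c_p}{4\pi}\,\frac{\sigma^q}{\alpha^{q-1}}\Big(\frac{\log\alpha}{8\pi(p-1)}\Big)^{q/2-1}. \tag{15}$$

Moreover, the mean response $j\mapsto E[\partial\hat X_i/\partial Y_j]$ equals the kernel of $G_A$, with relative $\ell^2$ error tending to zero.

*Proof:* The first claims follow from (9) and

$$\frac1{(2\pi)^2}\int_{\mathbb R^2}\frac{e^{\mathrm i\omega\cdot x}\,d\omega}{(1+|\omega|^2)^2}=\frac{|x|K_1(|x|)}{4\pi}.$$

For the last, Gaussian integration by parts gives $\sigma E[\partial\hat X_i/\partial Y_j]=E[Z_j\hat X_i]$. Apply Bessel's inequality to the error in (9). □

The next corollary covers a faint feature of any shape.

*Corollary 2:* Let the true image be $\tilde x+f$, where $\tilde x$ satisfies A1)–A3) and $\sum_jf_j^2\le K\sigma^2$ for a fixed $K$. Then

$$E\big|\hat X_i-\tilde x_i-[G_A(f+\sigma Z)]_i\big|=o(1/L).$$

*Proof:* The likelihood ratio of $Z+f/\sigma$ with respect to $Z$ has second moment at most $e^K$. Apply the Cauchy–Schwarz inequality and (9). □

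## IV. Blurred Measurements

Let $B$ be convolution with a fixed, real, finitely supported kernel whose frequency response equals one at $\omega=0$ and has no zeros. Suppose $Y=B\tilde x+\sigma Z$ on a periodic square grid of side at least $5M$. Replace the data term in (2) by $\frac12\|Y-Bx\|^2$.

*Corollary 3:* If $\tilde x$ is constant, then $L(\hat X_i-\tilde x_i)$ is asymptotically centered Gaussian and (15) holds.

*Proof:* Take $\tilde x=0$ and identify $\{|j|_\infty\le2M\}$ with a subset of $\mathbb Z^2$. The appendices use only that the noise is stationary and Gaussian with a bounded spectral density $1+O(|\omega|^2)$. Lemma 1 therefore holds with $B^TZ$ in place of $Z$.

Apply the argument following (12) directly to $u=\hat X/h$. Its moments are $e^{O(n)}$, since $\hat X$ is odd in $Z$ and uniformly Lipschitz by strong convexity. In (12), the term $L^{-2}z$ becomes $L^{-2}B^TBz$, and $e'$ becomes $e'+(B^TB-I)(g+e)$. The latter still has mean square $O(L^2n^{-2})$. Since $B^TB\ge cI$, commuting it with $\sqrt\chi$ gives

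$$\sum\chi z\,B^TBz\ge\big(c-C/(nL)\big)\sum\chi z^2,$$

up to boundary terms of the same size as before. So (13) holds for some $y$.

Now $hg_y$ differs by $o(1/L)$ in $L^2$ from $\sigma(G_{A(0)}Z)_y$ with the kernel truncated at radius $M$. The joint law of this truncated filter output and $\hat X_y$ does not depend on $y$. □

## V. Example

For the exponent $p=3/2$ used in [1], we have $q=3$, and (15) and (8) become

$$\operatorname{Var}\hat X_i\sim\frac{c_{3/2}}{(4\pi)^{3/2}}\,\frac{\sigma^3\sqrt{\log\alpha}}{\alpha^2},\qquad 1.35\le c_{3/2}\le1.60.$$

In a flat region the estimator behaves like a quadratically penalized one with parameter $\alpha^2/(c_{3/2}\,\sigma\sqrt n)$. Its effective resolution therefore depends on the noise level, which no linearization about noiseless data can reproduce.

## VI. Conclusion

In locally affine regions of two-dimensional images, the strongly regularized generalized Gaussian MAP denoiser is asymptotically linear and Gaussian. The covariance formula of [3] becomes asymptotically exact there once the potential $V$ is replaced by $W$.

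The result has limitations. The proven rate is a small power of $1/\log\alpha$, so we make no claim about accuracy at moderate $\alpha$ or about the two-pixel example itself. We have not treated pixels near edges, potentials of linear growth, or tomographic system matrices.

## Appendix A: Cell Problems

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. A random variable is negligible if its mean absolute value is. Matrices $A$ range over a fixed compact set of positive definite matrices, and times range over a bounded interval. Constants may depend on these sets and on $p,\sigma,S$. On a square $Q$, we write $\operatorname{av}_Q$ for the average and $\|\cdot\|_s$ for the $L^s$ norm with respect to that average.

### Frequency Bands

Put

$$\ell(t)\triangleq e^{4\pi nt},\qquad b\triangleq n^{-9/10},$$

so that $\ell(t-b)/\ell(t)$ is negligible. Let $Z_{s,t}$ be the part of $Z$ with frequencies $1/\ell(t)<|\omega|\le1/\ell(s)$, omitting the upper restriction when $s=0$.

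A *schedule* is a deterministic, piecewise constant choice of a matrix for each time. If it equals $A$ on $(s,t]$, set

$$g_{s,t}=\varepsilon(\nabla^*A\nabla)^{-1}Z_{s,t},\qquad \Gamma_{s,t}=\nabla g_{s,t},\qquad F_{s,t}=A\Gamma_{s,t}.$$

Extend these definitions additively to all intervals, and write $g_t,\Gamma_t,F_t$ when $s=0$. For every schedule, $\nabla^*F_t=\varepsilon Z_{0,t}$. Disjoint intervals give independent Gaussian fields. We use three further facts.

*Covariance.* The value of $(\Gamma_{s,t},F_{s,t})$ has the same law on every triangle, with variance $O(t-s+1/n)$. If $s\ge b$ and the schedule equals $A$ on $(s,t]$, then up to negligible errors

$$\operatorname{Cov}\Gamma_{s,t}=(t-s)\Sigma_A,\quad \Sigma_A\triangleq\frac{A^{-1}}{\sqrt{\det A}},\quad E[F_{s,t}\cdot\Gamma_{s,t}]=\frac{2(t-s)}{\sqrt{\det A}}. \tag{16}$$

This follows in polar coordinates from $\int_{|\vartheta|=1}\vartheta\vartheta^T(\vartheta^TA\vartheta)^{-2}=\pi\Sigma_A$.

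*Slow variation.* Over a distance $\lambda\ge1$, the increments of $\Gamma_{s,t}$ and $F_{s,t}$ have standard deviation $O(\lambda/\ell(s))$. This is immediate from the spectral representation.

*Concentration.* Let $\Psi$ be a function of $(\Gamma_t,F_t)$ on a square of side $\lambda$, with local Lipschitz constant $K$ for the norm $\|\cdot\|_q$. Then

$$\operatorname{Var}\Psi\le C\,(\ell(t)/\lambda)^{4/q}\,E K^2. \tag{17}$$

Indeed, the multipliers taking $Z$ to these fields are bounded by $C|\omega|^{-1}1_{\{|\omega|>1/\ell(t)\}}$. By the Hausdorff–Young and Hölder inequalities, their norms from $\ell^2$ to $\ell^q$ are at most $C\ell(t)^{2/q}$. Now apply the Gaussian Poincaré inequality.

### Two Dual Problems

For a lattice square $Q$, let $\mathcal S(Q)$ be the fields on $Q$ that are orthogonal to all gradients on $Q$. Define

$$\nu(Q;\Gamma,F)\triangleq\min_{w=0\text{ on }\partial Q}\operatorname{av}_Q\big[V(\Gamma+\nabla w)-F\cdot\nabla w\big],$$

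$$\mu(Q;F)\triangleq\min_{\rho\in\mathcal S(Q)}\operatorname{av}_QV^*(F+\rho)=\max_v\operatorname{av}_Q\big[F\cdot\nabla v-V(\nabla v)\big].$$

Adding a constant to $F$ does not change $\nu$. At the minimizers, $\partial V(\Gamma+\nabla w)-F$ is orthogonal to gradients of images vanishing on $\partial Q$, and $\partial V^*(F+\rho)=\nabla v$. If $\Gamma$ is a gradient, then

$$\operatorname{av}_QD(\Gamma+\nabla w,F+\rho)=\nu+\mu-\operatorname{av}_QF\cdot\Gamma. \tag{18}$$

Comparison with $w=0$ and $\rho=0$ gives

$$\|\nabla w\|_p^p+\|\rho\|_q^q+\|\nabla v\|_p^p\le C(\|\Gamma\|_p^p+\|F\|_q^q). \tag{19}$$

Consequently $\nu$ and $\mu$ are locally Lipschitz in $(\Gamma,F)$ for $\|\cdot\|_q$, with constant

$$C(1+\|\Gamma\|_q+\|F\|_q)^{q-1}. \tag{20}$$

By Hölder's inequality, the same holds for their averages over a partition of a square into subsquares.

For $t\ge4b$, let $Q_t=[0,\lambda(t)]^2$, where $\lambda(t)$ is the largest power of two not exceeding $\ell(t-b)$. Define

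$$W_t(P)\triangleq E\,\nu(Q_t;P+\Gamma_t,F_t)-E[F_t\cdot\Gamma_t],\qquad U_t(J)\triangleq E\,\mu(Q_t;J+F_t).$$

Both functions are convex and bounded in absolute value by $C(1+|\cdot|)^q$. By (18),

$$W_t(P)+U_t(J)-P\cdot J\ge0, \tag{21}$$

and the left side is the expected duality gap on the cell.

*Lemma 2:* For $4b\le s<t$, up to negligible multiples of $(1+|P|)^q$ and $(1+|J|)^q$,

$$W_t(P)\le E\,W_s(P+\Gamma_{s,t})-E[F_{s,t}\cdot\Gamma_{s,t}],\qquad U_t(J)\le E\,U_s(J+F_{s,t}).$$

*Proof:* Partition $Q_t$ into translates of $Q_s$. The minimizers on the pieces patch together into competitors on $Q_t$. On each piece, replace $\Gamma_{s,t}$ and $F_{s,t}$ by their values at any one point. The error is negligible by slow variation and (20), and these values are independent of $(\Gamma_s,F_s)$. □

We refer to this last step as *freezing*. Next is a quantitative form of the div-curl lemma [14].

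*Lemma 3:* Partition $Q=[0,\lambda]^2$ into lattice squares of side $\lambda'$, and let $\langle\cdot\rangle$ denote averaging on each. Let $\chi(x)=\chi_0(x/\lambda)$, where $\chi_0$ is smooth and compactly supported in $(0,1)^2$. Suppose the field $y$ is orthogonal to gradients of images vanishing on $\partial Q$. Then for any image $z$ and any splitting $\langle\nabla z\rangle=z_1+z_2$,

$$|\operatorname{av}_Q\chi\,y\cdot\nabla z|\le C_{\chi_0}\Big(\|z_1\|_2\|\langle y\rangle\|_2+\|z_2\|_p\|\langle y\rangle\|_q+\frac{\lambda'}{\lambda}\|\nabla z\|_p\|y\|_q\Big).$$

*Proof:* Take $z$ to have mean zero, so that $\|z\|_p\le C\lambda\|\nabla z\|_p$. Write $\simeq$ for equality up to a multiple of the last term in the statement. The linear interpolant of $\chi z$ has gradient $\chi\nabla z+z\nabla\chi+O(|\nabla z|/\lambda+|z|/\lambda^2)$. Test $y$ against it and use the Poincaré inequality on the subsquares:

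$$\operatorname{av}\chi\,y\cdot\nabla z\simeq-\operatorname{av}z\,\nabla\chi\cdot y\simeq-\operatorname{av}zf,\qquad f\triangleq\langle\nabla\chi\rangle\cdot\langle y\rangle.$$

Let $\bar f(x_2)$ be the horizontal average of $f$, and put

$$\Psi_1(x)=\int_0^{x_1}\big(f(\xi,x_2)-\bar f(x_2)\big)d\xi,\qquad \Psi_2(x)=\int_0^{x_2}\big(\bar f(\xi)-\operatorname{av}f\big)d\xi.$$

Then $\operatorname{div}\Psi=f-\operatorname{av}f$, the normal component of $\Psi$ vanishes on $\partial Q$, and $\|\Psi\|_s\le C\|\langle y\rangle\|_s$ for $s=2,q$. Since $f$ is constant on subsquares, $\|\Psi-\langle\Psi\rangle\|_q\le C\lambda'\|f\|_q$. Therefore

$$-\operatorname{av}zf=\operatorname{av}\nabla z\cdot\Psi\simeq\operatorname{av}\langle\nabla z\rangle\cdot\Psi.$$

Hölder's inequality completes the proof. □

*Lemma 4:* For fixed $P$ and $J$, changing the schedule changes $W_t(P)$ and $U_t(J)$ by $o(1)$, uniformly in $t$.

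*Proof:* Keep the cell $Q_t$ but discard the band $(t-3b,t]$, at a cost $O(\sqrt b)$. Denote the remaining fields of the two schedules by $(\Gamma,F)$ and $(\Gamma+\nabla\gamma,F+y)$. Then $\nabla^*y=0$, and $\gamma/\lambda(t)$ has negligible moments. Let $\chi\in[0,1]$ be a cutoff as in Lemma 3 that equals one outside a fraction $\delta$ of $Q_t$.

Adding $y$ to $F$ changes neither $\nu$ nor, by stationarity, $E[F\cdot(\Gamma+\nabla\gamma)]$. Adding $\nabla(\chi\gamma)$ to $\Gamma$ leaves $\nu-\operatorname{av}F\cdot\Gamma$ unchanged. The norm $\|\nabla(\chi\gamma)-\nabla\gamma\|_q$ is $O(\delta^{1/q})+o(1)$ in $q$th mean. By (20), $W_t(P)$ changes by $O(\delta^{1/q})+o(1)$.

The change in $\mu$ is at most $|\operatorname{av}y\cdot\nabla v|$ for one of the two maximizers $v$. The part with weight $1-\chi$ has mean $O(\delta^{1/q})$. For the part with weight $\chi$, use Lemma 3 with $z_1=0$ and $\lambda'$ comparable to $\ell(t-2b)$. The Gaussian variables $\langle y\rangle$ are negligible by (17). Now let $\delta\to0$. □

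## Appendix B: Proof of Theorem 1

We also prove that, for each fixed $t>0$, locally uniformly,

$$U_t\to\mathcal U(t,\cdot)\triangleq t^{q/2}\Phi(\cdot/\sqrt t),\qquad W_t\to\mathcal U(t,\cdot)^*. \tag{22}$$

*Step 1: Limiting inequalities.* Use the constant schedule $I$. Let $\overline W(t,P)$ and $\overline U(t,J)$ be the upper limits of $W_s(P)$ and $U_s(J)$ as $n\to\infty$ and $s\to t$. They are upper semicontinuous and convex in their second argument, with $\overline W(0,\cdot)\le V$ and $\overline U(0,\cdot)\le V^*$.

Let $\zeta$ be a standard normal vector in $\mathbb R^2$. By Lemma 4 we may switch the schedule to any $A$ after time $s$. Lemma 2, (16), and Fatou's lemma then give, for $0\le s<t$,

$$\overline W(t,P)\le E\,\overline W\big(s,P+\sqrt{t-s}\,\Sigma_A^{1/2}\zeta\big)-\frac{2(t-s)}{\sqrt{\det A}}, \tag{23}$$

$$\overline U(t,J)\le E\,\overline U\big(s,J+\sqrt{t-s}\,A\Sigma_A^{1/2}\zeta\big). \tag{24}$$

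Taking $A=I/x$ with $x\to0$ shows that $\overline W$ is nonincreasing in $t$. Hence $\underline U(t,\cdot)\triangleq\overline W(t,\cdot)^*$ is nondecreasing in $t$, and it is lower semicontinuous. By (21) and (24),

$$V^*(J)\le\underline U(t,J)\le\overline U(t,J)\le E\,V^*(J+\sqrt t\,\zeta). \tag{25}$$

*Step 2: The flow.* Let $\mathcal F(X)=\sqrt{\det X}$ for $X\ge0$, and $\mathcal F(X)=0$ otherwise. We claim that $\overline U$ is a viscosity subsolution, and $\underline U$ a supersolution, of

$$\partial_t\mathcal U=\mathcal F(\partial^2\mathcal U). \tag{26}$$

If a smooth $\varphi$ touches $\overline U$ from above, then $\partial^2\varphi\ge0$ there. Letting $s\uparrow t$ in (24) gives $\partial_t\varphi\le\operatorname{tr}(A\,\partial^2\varphi)/(2\sqrt{\det A})$. The infimum over $A$ is $\mathcal F(\partial^2\varphi)$.

Now let $\varphi$ touch $\underline U$ from below at $(t,J)$. Monotonicity gives $\partial_t\varphi\ge0$, so we may assume $\partial^2\varphi>0$. Put $P_0=\partial\varphi$ and $A=(\partial^2\varphi-\delta I)^{-1}$ for small $\delta>0$. For $s<t$ near $t$ and $J'$ in a small ball about $J$,

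$$\underline U(s,J')\ge\underline U(t,J)-(\partial_t\varphi+\delta)(t-s)+P_0\cdot(J'-J)+\tfrac12(J'-J)^TA^{-1}(J'-J).$$

Recall that $\underline U(s,J)\le\underline U(t,J)$. For small $P$ and $t-s$, the concave function $J'\mapsto(P_0+P)\cdot J'-\underline U(s,J')$ is therefore smaller on the boundary of the ball than at its center. Its maximum is attained inside, and so

$$\overline W(s,P_0+P)\le\overline W(t,P_0)+(\partial_t\varphi+\delta)(t-s)+J\cdot P+\tfrac12P^TAP.$$

Insert this in (23) and let $s\uparrow t$. The Gaussian tails contribute $o(t-s)$, and we obtain $\partial_t\varphi+\delta\ge1/\sqrt{\det A}$. Letting $\delta\to0$ proves the claim.

*Step 3: Uniqueness and scaling.* Because $\mathcal F$ is continuous and nondecreasing, a subsolution that lies below a supersolution on the parabolic boundary of a bounded cylinder does so inside [15, Sec. 8]. By homogeneity, $(1+\delta)\underline U$ is a supersolution. By (25), it dominates $\overline U$ at $t=0$ and for large $|J|$. Hence $\overline U=\underline U\triangleq\mathcal U$, a continuous solution of (26). Inequality (21) gives matching lower limits for $U_t$ and $W_t$, and convexity makes the convergence locally uniform.

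The same comparison gives uniqueness among solutions with initial value $V^*$ that are asymptotic to $V^*$ at infinity, uniformly on bounded time intervals. In particular $a^{-q}\mathcal U(a^2t,aJ)=\mathcal U(t,J)$ for $a>0$. This proves (22) with $\Phi=\mathcal U(1,\cdot)$. It also shows that $\Phi$ solves (7) in the viscosity sense, that it has the symmetries of the square, and that (7) has no other smooth convex solution.

*Step 4: Regularity.* With $A=I/x$, (23) gives

$$W(P)\le E\,V(P+x\zeta)-2x. \tag{27}$$

Since $V$ is $C^1$, the right side is less than $V(P)$ for small $x>0$. Thus $\Phi>V^*$ everywhere.

By Minkowski's inequality, $(qU_t)^{1/q}$ is 1-Lipschitz for the $\ell^q$ norm on $\mathbb R^2$, and hence so is $(q\Phi)^{1/q}$. Every subgradient $P$ of $\Phi$ at $J$ therefore satisfies

$$J\cdot P\le q\Phi(J)\,\big(V^*(J)/\Phi(J)\big)^{1/q}.$$

So the right side of the equation in (7) lies locally between positive constants.

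We use two standard results [16], [17]. A convex function in the plane whose Hessian determinant lies locally between positive constants, in the viscosity or equivalently the Alexandrov sense, is strictly convex and has a locally Hölder gradient. If that determinant is also locally Hölder, so is the Hessian. Applying these in turn, and then the Schauder estimates, shows that $\Phi$ is smooth with positive definite Hessian.

By symmetry, $\partial\Phi(0)=0$ and $\partial^2\Phi(0)$ is a multiple of $I$. By (7), that multiple is $c_p$. The upper bound in (8) follows from (25). The lower bound follows by optimizing $x$ in (27) at $P=0$. □

## Appendix C: Proof of Lemma 1

Given a quadratic $\pi(S+P)=c+J_0\cdot P+\frac12P^TAP$, with $J_0$ in a bounded set, define the remainders

$$R_s^+(P)\triangleq(W_s-\pi)(S+P),\qquad R_s^-(P)\triangleq(U_s-\pi^*)(J_0+AP).$$

Their sum $\Delta_s(P)\ge0$ is the expected gap (21) at $(S+P,J_0+AP)$. Put $N=q+1>3$ and $\kappa_r(P)=(1+|P|/r)^N$. We will propagate the bounds

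$$R_s^\pm(P)\le\eta\,\kappa_r(P), \tag{28}$$

$$R_s^\pm(P)\le C_0\,(r^2+|P|^2+|P|^N). \tag{29}$$

Suppose the schedule equals $A$ on $(s,s+r^2]$. For $t$ in this interval, define $R^\pm_t$ using the quadratic $\pi-(t-s)/\sqrt{\det A}$. Let $H_\tau$ be convolution with the Gaussian density of covariance $\tau\Sigma_A$. Lemma 2 and (16) give

$$R^\pm_{t+\tau}\le H_\tau R^\pm_t, \tag{30}$$

up to a negligible multiple of $(1+|P|)^q$. Since $R_t^++R_t^-\ge0$, both (28) and (29) hold for $|R_t^\pm|$ throughout the interval, up to constant factors.

### Decay of the Gap

*Lemma 5:* Given $C_0$ and $\gamma>0$, there is $\delta>0$ such that the following holds for large $n$. Suppose that

$$s\ge\tfrac12,\qquad n^{-5/6}\le r^2\le1,\qquad r^3\le\eta\le\delta r^2,$$

that (28) and (29) hold, and that the schedule equals $A$ on $(s,s+r^2]$. Then $\Delta_{s+r^2/2}\le\gamma\eta\,\kappa_r^2$.

*Proof:* Divide $[s,s+r^2/2]$ into $k$ equal intervals, where $k$ is fixed. Let $[t_0,t_2]$ be one of them, and put $t_1=t_2-3b$ and $\tau=t_1-t_0$. For large $n$, $\tau\ge r^2/(4k)$. We will show that

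$$\Delta_{t_2}\le(1-1/C)\,H_{t_2-t_0}\Delta_{t_0}+C\eta^2\tau^{-1}\kappa_r^2, \tag{31}$$

where $C$ may depend on $C_0$ but not on $k$. Iterating (31) with the semigroup property gives

$$\Delta_{s+r^2/2}\le C\big[(1-1/C)^k+k^2\delta\big]\,\eta\,\kappa_r^2.$$

The lemma follows by choosing $k$ and then $\delta$.

For $|P|>1$, (31) is immediate from $\Delta_{t_2}\le C\eta\kappa_r$, because $\eta\kappa_r(P)\ge1$. So fix $|P|\le1$.

*Step 1: Two sets of minimizers.* On $Q=Q_{t_2}$ use the fields

$$\Gamma=S+P+\Gamma_{t_2},\qquad F=J_0+AP+F_{t_2}.$$

Partition $Q$ into *small* cells, translates of $Q_{t_0}$. Patch their minimizers $w_0,\rho_0$ to form $a=\Gamma+\nabla w_0$ and $f=F+\rho_0$. From the minimizers $w,\rho$ on $Q$ itself, form $J=\partial V(\Gamma+\nabla w)$ and $\nabla v=\partial V^*(F+\rho)$.

By the optimality conditions, $\operatorname{av}_QD(a,J)$ is the average of $\nu$ over the small cells minus $\nu(Q)$. The same holds for $\operatorname{av}_QD(\nabla v,f)$ with $\mu$ in place of $\nu$. Put $m=H_{t_2-t_0}\Delta_{t_0}(P)$. By freezing, $m$ is the expected average of $D(a,f)$ on each small cell, and

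$$E\operatorname{av}_Q\big[D(a,J)+D(\nabla v,f)\big]=m-\Delta_{t_2}(P), \tag{32}$$

both up to negligible errors.

*Step 2: Their averages are close.* Partition $Q$ also into *medium* cells of side $\lambda(t_1+2b)$, and let $\langle\cdot\rangle$ denote averaging on these. Write $\Gamma'=\Gamma_{t_1,t_2}$. The corrections $\nabla w_0,\rho_0$ have mean zero on each small cell. So by (17), up to negligible errors,

$$\langle a\rangle=S+P+\langle\Gamma'\rangle,\qquad \langle f\rangle=J_0+A(P+\langle\Gamma'\rangle). \tag{33}$$

Fix a medium cell and a vector $d$ with $|d|\le1$. Let $\Theta^+(d)$ and $\Theta^-(d)$ be the averages over its small cells of $\nu(\cdot\,;\Gamma+d,F)$ and $\mu(\cdot\,;F+Ad)$. Let $a^d,f^d$ be the corresponding patched fields. The optimality conditions give

$$0\le\langle D(a^d,J)\rangle=\langle D(a,J)\rangle+\Theta^+(d)-\Theta^+(0)-d\cdot\langle J\rangle,$$

$$0\le\langle D(\nabla v,f^d)\rangle=\langle D(\nabla v,f)\rangle+\Theta^-(d)-\Theta^-(0)-Ad\cdot\langle\nabla v\rangle.$$

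By (17) and (20), $\Theta^\pm(d)$ differs negligibly from its conditional mean given $Z_{t_1,t_2}$. Compute that mean by freezing, averaging over the choice of the frozen point. With (33), up to negligible errors,

$$\Theta^+(d)-\Theta^+(0)=d\cdot\langle f\rangle+\tfrac12d^TAd+\langle\phi^+(P+\Gamma',d)\rangle,$$

$$\Theta^-(d)-\Theta^-(0)=Ad\cdot\langle a\rangle+\tfrac12d^TAd+\langle\phi^-(P+\Gamma',d)\rangle,$$

where $\phi^\pm(P',d)\triangleq H_\tau R_{t_0}^\pm(P'+d)-H_\tau R_{t_0}^\pm(P')$. We have

$$\phi^\pm(P',d)\le C|d|^2+C\eta\tau^{-1/2}\kappa_r(P')\,|d|.$$

For $|d|\le r+|P'|$, this follows from (28) by differentiating the Gaussian kernel. For $r+|P'|<|d|\le1$, it follows from (29).

Combining these relations gives

$$d\cdot\langle J-f\rangle\le C(\Xi+|d|^2),\qquad Ad\cdot\langle\nabla v-a\rangle\le C(\Xi+|d|^2), \tag{34}$$

where

$$\Xi\triangleq\big\langle D(a,J)+D(\nabla v,f)+\eta^2\tau^{-1}\kappa_r(P+\Gamma')^2\big\rangle+\xi$$

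and $\xi\ge4^{-n}$ is a negligible random variable. One such $\xi$ serves simultaneously for the $O(n)$ vectors $d$ that point along a coordinate axis and have length $2^{-l}$, $0\le l\le n$.

Put $x=|\langle J-f\rangle|$ and $x'=|\langle\nabla v-a\rangle|$. Choosing $|d|$ comparable to a small multiple of $\min(x,1)$, or of $\min(x',1)$, in (34) gives

$$\min(x^2,x)+\min(x'^2,x')\le C\,\Xi.$$

We improve this for large values. By (19), (17), and $\operatorname{Var}\Gamma'=O(b)$, the average $\langle|a|^p+|f|^q\rangle$ is at most a constant plus a negligible variable, which we add to $\xi$. Then (4) gives $x^q+x'^p\le C(1+\Xi)$. If $x\ge1$ or $x'\ge1$, we already know that $1\le C\,\Xi$. Therefore

$$x^2+x^q+\min(x'^2,x'^p)\le C\,\Xi. \tag{35}$$

*Step 3: Closing the estimate.* By (3),

$$D(a,f)\le D(a,J)+D(\nabla v,f)-(a-\nabla v)\cdot(f-J).$$

Multiply by a cutoff $\chi\ge0$ of mean one, as in Lemma 3, then average and take expectations. The cutoff varies negligibly on small cells, so the left side gives $m$ up to a negligible error.

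For the last term, apply Lemma 3 on the medium cells with $\nabla z=a-\nabla v$ and $y=f-J$. Split $\langle\nabla z\rangle$ according to whether $x'\le1$ or $x'>1$. By (35) and Young's inequality, this term is at most $C\operatorname{av}_Q\Xi$, plus a remainder that is negligible by (19). Using (32) and $b\le r^2$, we find

$$m\le C\big(m-\Delta_{t_2}(P)\big)+C\eta^2\tau^{-1}\kappa_r(P)^2.$$

The negligible errors have been absorbed in the last term, since $\eta\ge n^{-5/4}$. This is (31). □

### A Better Quadratic

*Lemma 6:* There are $\theta\in(0,\frac12)$ and $C$, independent of $C_0$, with the following property. Assume the hypotheses of Lemma 5 with $\gamma=\theta^3$ and $\delta\le\theta$. Then there is a polynomial $T$ of degree at most two, with $|\partial^lT(0)|\le C\eta r^{-l}$, such that

$$\pi'\triangleq\pi-r^2/\sqrt{\det A}+T(\cdot-S)$$

satisfies (28) at time $s+r^2$, with $(r,\eta)$ replaced by $(\theta r,\theta^{5/2}\eta)$.

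*Proof:* Let $\beta=H_{r^2/2}R^+_{s+r^2/2}$. By (28) and (30), $|\partial^l\beta|\le C\eta r^{-l}\kappa_r$ for $l\le3$. Let $T$ be the second-order Taylor polynomial of $\beta$ at zero. By (30), up to negligible errors,

$$R^+_{s+r^2}-T\le\beta-T,\qquad R^-_{s+r^2}+T\le T-\beta+H_{r^2/2}\Delta_{s+r^2/2}.$$

For $|P|\le r$, Lemma 5 bounds both right sides by $C\eta((|P|/r)^3+\theta^3)$. For $|P|>r$, both left sides are at most $C\eta(|P|/r)^N$ by (28). So both left sides are everywhere at most $C\theta^3\eta\,\kappa_{\theta r}(P)$.

The first left side is the new remainder for $W_{s+r^2}$. Testing the supremum that defines $\pi'^*$ at $S+P$ shows that the second bounds $(U_{s+r^2}-\pi'^*)(J_0+AP)$.

Let $J_0',A'$ be the coefficients of $\pi'$. If $J_0+AP=J_0'+A'P'$, then $|P|\le C(|P'|+\eta/r)\le C(|P'|+\theta r)$, so $\kappa_{\theta r}(P)\le C\kappa_{\theta r}(P')$. Choose $\theta$ small enough that $A'$ is positive definite and $C\theta^3\le\theta^{5/2}$. □

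### Iteration

Fix a small $r_0>0$, and put $r_k=\theta^kr_0$ and $s_k=1-r_k^2/(1-\theta^2)$. Then $s_{k+1}=s_k+r_k^2$. Use the schedule $I$ up to time $s_0$.

Let $\pi_0$ be the second-order Taylor polynomial of $\mathcal U(s_0,\cdot)^*$ at $S$. Its conjugate is the second-order Taylor polynomial of $\mathcal U(s_0,\cdot)$ at the dual point. By (22), smoothness, and the growth bounds on $W_t$ and $U_t$, for large $n$,

$$R^\pm_{s_0}(P)\le C(r_0^3+|P|^3+|P|^N), \tag{36}$$

with $C$ independent of $r_0$. So (28) holds with $\eta_0=C_1r_0^3$, for a constant $C_1\ge1$.

Apply Lemma 6 repeatedly, using the Hessian $A_k$ of $\pi_k$ as the schedule on $(s_k,s_{k+1}]$. This gives (28) at stage $k$ with $\eta_k=\theta^{5k/2}\eta_0$. Since $\eta_k/r_k^2=C_1r_0\theta^{k/2}$ is summable, $A_k=A(S)+O(r_0)$, and the linear coefficients $J_k$ stay bounded. Also $\eta_k\ge r_k^3$.

To justify each application we must verify (29), with $C_0$ independent of $k$ and $r_0$. Given $P$, let $\varrho=\max(|P|,r_k)$. If $\varrho\le r_0$, choose $l\le k$ with $\theta r_l<\varrho\le r_l$. Otherwise take $l=0$.

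Apply Lemma 2 between $s_l$ and $s_k$, dropping the nonpositive term $-E[F\cdot\Gamma]$. The Gaussian increments have variance $O(r_l^2)$. Use (28) at stage $l$ in the first case, and (36) in the second. We find that

$$(W_{s_k}-\pi_l)(S+P)\quad\text{and}\quad(U_{s_k}-\pi_l^*)(J_k+A_kP)$$

are at most $C(r_l^2+|P|^2+|P|^N)$. The coefficients of $\pi_k-\pi_l$ of orders $0,1,2$ are $O(r_l^2)$, $O(r_l)$, and $O(1)$. Replacing $\pi_l$ by $\pi_k$ in either expression therefore costs $O(r_l^2+|P|^2)$. Since $r_l\le\varrho/\theta$, (29) holds with $C_0=C\theta^{-2}$.

The constants are thus chosen in the order $\theta$, $C_0$, $\delta$, $r_0$, and then $n$ is taken large. Stop at the first $k$ for which $r_k^2<n^{-5/6}$, and write $t=s_k$, $r=r_k$, $A=A_k$. Then

$$\Delta_t(P)\le Cn^{-25/24}\kappa_r(P). \tag{37}$$

Also $1-t\ge\theta^2n^{-5/6}$, so $\ell(t)/L$ is negligible.

### The Approximate Solution

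Treat the remaining frequencies linearly:

$$g^\circ\triangleq\varepsilon L^2G_A(Z-Z_{0,t}).$$

The field $\nabla g^\circ$ is independent of $(\Gamma_t,F_t)$ and varies negligibly on translates of $Q_t$. Its variance is at most $C\varepsilon^2(1+\log(L/\ell(t)))\le Cr^2$.

Tile the plane with translates of $Q_t$. Let $w,\rho$ be the patched minimizers for

$$\Gamma=S+\Gamma_t+\nabla g^\circ,\qquad F=J_k+F_t+A\nabla g^\circ.$$

With $g=\varepsilon L^2G_AZ$, define

$$\bar J=F+\rho,\qquad e'=g_t+w,\qquad e=e'+g^\circ-g.$$

Then $\nabla\bar u=\Gamma+\nabla w$ and $\nabla^*\bar J=\varepsilon Z-L^{-2}g^\circ$, which is (10).

By (18) and freezing, $\bar E\,D(\nabla\bar u,\bar J)$ differs negligibly from $E\,\Delta_t(\nabla g^\circ)$. By (37), this is at most $Cn^{-25/24}$. The second bound in (11) follows from (19).

The images $g_t$ and $g-g^\circ$ have standard deviation $O(\ell(t))$. On each cell, the planar Sobolev inequality gives $\|w\|_2\le C\lambda(t)\|\nabla w\|_p$, and the mean square of $w$ over pixels is comparable to $\|w\|_2^2$. Since $\ell(t)/L$ is negligible, the third bound in (11) follows.

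The constants in (11) do not depend on $r_0$, provided $n$ is large enough in terms of $r_0$. Letting $r_0\to0$ sufficiently slowly gives $A_\alpha\triangleq A_k\to A(S)$. □
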